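\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hR}{\widehat{R}_{\mathrm{mle}}}
\newcommand{\hD}{\widehat{\Delta}}

\title{\textbf{A Short Proof of the Optimal Rates for Estimating\\ Change in a Population of Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ individuals has a pair of parameters $(p_i,q_i)$ drawn from an unknown distribution on $[0,1]^2$, and we see $t$ Bernoulli trials for each parameter. Vinayak, Kong and Kakade showed that the distribution of the change $q_i-p_i$ and its $\ell_1$-magnitude both have minimax error of order $\max\{1/t,\,1/\sqrt{t\log N}\}$ when $t=\mathcal{O}(N^{1/8-\epsilon})$, and that maximum likelihood attains this error. We give a short, self-contained proof. The upper bound comes from expanding $\cos^{2t}(\phi-\theta)+\cos^{2t}(\phi+\theta)$ by the binomial theorem. The lower bound comes from the fact that a function with a corner cannot have a compactly supported Fourier transform. The argument treats both regimes at once, extends the upper bound to $t=\mathcal{O}(N^{1/4-\epsilon})$, and gives the lower bound for every $t$.
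\end{abstract}

\section{Introduction}

Studies in medicine, education and the social sciences often follow many individuals through an intervention while recording only a few binary outcomes for each. Suppose that every student in a country answers five questions before a course and five after it. Ten answers reveal little about one student's progress. Pooled over all students, however, they tell us how gains and losses are distributed, and how large a typical change is, even if the average change is zero.

Vinayak, Kong and Kakade~\cite{VKK19} determined how accurately these two questions can be answered. Their proof imports several substantial results. Among them are a bound on the Bernstein coefficients of Chebyshev polynomials, a total variation bound for Binomial mixtures, and the order of the best polynomial approximation to $|x|$.

\paragraph{Our Contributions:} We prove their theorem without importing any of these results.
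\begin{itemize}[leftmargin=*]
\item For the \emph{lower bound}, we obtain all the hard instances from one fixed pair of densities. Their separation follows from dominated convergence. No duality or estimate of best approximation is needed.
\item For the \emph{upper bound}, one trigonometric identity with nonnegative terms bounds the Bernstein coefficients, so there is no cancellation to estimate.
\end{itemize}
Beyond elementary analysis and probability, we use only Fourier inversion, Parseval's identity and Pinsker's inequality. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{2.7cm}p{7.3cm}p{4.5cm}@{}}
\toprule
Step & In \cite{VKK19} and the results it cites & Here\\
\midrule
Hard instances & Duality and the lower bound for approximating $|x|$ \cite[Lemma 29]{JHW18} & A corner and a limit\newline (Proposition~\ref{prop:pair})\\[3pt]
Closeness of the samples & Total variation bound for mixtures, with a factor $\sqrt t$ \cite[Proposition 4.4]{VKVK19} & Cauchy--Schwarz\newline (Equation~\eqref{eq:tv})\\[3pt]
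Coefficient bound & Change of basis, degree raising, a Beta integral and a generating function estimated on the unit circle \cite[Lemma 4.4]{VKVK19} & The binomial theorem\newline (Lemma~\ref{lem:cos})\\[3pt]
Approximation & Multivariate Jackson theorem, then a Chebyshev expansion & One convolution\newline (Proposition~\ref{prop:stable})\\[3pt]
Sampling error & McDiarmid's inequality and a refined KL concentration bound & One union bound\newline (Lemma~\ref{lem:mle})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Each step in the last column is carried out in full below.}
\label{tab}
\end{table}

\subsection{Problem Setup and Summary of Results}

Let $t\ge1$ and $N\ge2$ be integers, and let $R^\star$ be any distribution on $[0,1]^2$. Independently for $i=1,\dots,N$, a pair of coin biases $(p_i,q_i)$ is drawn from $R^\star$. The data are the counts $X_i\sim\mathrm{Bin}(t,p_i)$ and $Y_i\sim\mathrm{Bin}(t,q_i)$, which are independent given the biases. The targets are the law $\Delta^\star$ of $q_i-p_i$ and the number $\|\Delta^\star\|_1=\E|q_i-p_i|$.

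\begin{theorem}(Informal; due to \cite{VKK19} for $t=\mathcal{O}(N^{1/8-\epsilon})$)
The minimax errors for $\Delta^\star$ in Wasserstein-1 distance and for $\|\Delta^\star\|_1$ in absolute value are both
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $\Theta(1/t)$ if $t=\mathcal{O}(\log N)$;
\item $\Theta(1/\sqrt{t\log N})$ if $t=\Omega(\log N)$ and $t=\mathcal{O}(N^{1/4-\epsilon})$.
\end{itemize}
They are attained by plugging in the maximum likelihood estimator (MLE) of $R^\star$.
\end{theorem}

To treat the two regimes together, we write throughout, with natural logarithms,
\[
L:=\min\{t,\log N\},\qquad r:=\frac1{\sqrt{tL}}=\max\Big\{\frac1t,\ \frac1{\sqrt{t\log N}}\Big\}.
\]

\subsection{Related Works}

\paragraph{Populations of parameters:} Tian, Kong and Valiant~\cite{TKV17} obtained the rate $1/t$ by moment matching. Vinayak, Kong, Valiant and Kakade~\cite{VKVK19} analyzed the MLE in one dimension, and \cite{VKK19} extended that analysis to pairs. We keep the outline of the last two papers: a two-point argument with $p=1/2$ and matched moments for the lower bound, and approximation in the Bernstein basis together with Pinsker's inequality for the upper bound. Musco, Musco, Rosenblatt and Singh~\cite{MMRS24} widened the one-dimensional range of $t$ using damped Chebyshev series, while still relying on the coefficient bound of \cite{VKVK19}. Our smoothing step, like theirs, is Jackson's classical argument~\cite{Jac30}.

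\paragraph{Bernstein--Durrmeyer operators:} The closest recent works in technique are by Lee and Kennedy~\cite{LK26}, on smooth mixing densities, and by Zhang and Amini~\cite{ZA26}, on a sign functional. Both control the inversion of Binomial sampling through Derriennic's theorem~\cite{Der81}, which diagonalizes the Bernstein--Durrmeyer operator in the Legendre basis. That theorem could also replace the coefficient bound in the present problem. Our Lemma~\ref{lem:cos} corresponds to using the arcsine weight instead of the uniform one. The operator then becomes a convolution, so its eigenvalues can be read off the binomial theorem, and neither Legendre nor Hahn polynomials are needed. The kernel is de la Vall\'ee Poussin's, and its link to Durrmeyer operators is known~\cite{BX91}. We claim no novelty for the identity itself.

\paragraph{Moment matching lower bounds:} Priors with equal moments and different values of $\E|x|$ are usually obtained by duality from Bernstein's theorem on approximating $|x|$~\cite{LNS99,CL11,JHW18}. We use instead two characteristic functions that agree on an interval, a classical phenomenon~\cite[XV.2]{Fel71}. We produce them by a high-frequency perturbation, as is customary in deconvolution~\cite{Fan91}. The idea of a scaling limit from polynomials to band-limited functions also goes back to Bernstein. The orthogonal expansion in Appendix~\ref{app:lower} is standard. It is the Krawtchouk expansion, used for Binomial mixtures in \cite{KWB25}, written for individual tosses.

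\section{Main Results}

Let $B_u(x)=\binom tu x^u(1-x)^{t-u}$ for $0\le u\le t$. The \emph{fingerprint} $h=(h_{uv})$ records the fraction of indices $i$ with $(X_i,Y_i)=(u,v)$. If the biases have law $R$, a single observation has law
\[
\pi_R(u,v):=\int B_u(x)B_v(y)\,dR(x,y).
\]

\begin{definition}(\textbf{Distribution and Magnitude of Change})
Let $\Delta_R$ be the law of $q-p$ when $(p,q)\sim R$, so that $\Delta^\star=\Delta_{R^\star}$. The magnitude of a distribution $\Delta$ on $[-1,1]$ is $\|\Delta\|_1:=\int|z|\,d\Delta(z)$. For vectors such as $\pi_R-\pi_S$, the symbol $\|\cdot\|_1$ is the usual $\ell_1$ norm.
\end{definition}

\begin{definition}(\textbf{Wasserstein-1 Distance})
$W_1(P,Q):=\sup_f\int f\,d(P-Q)$, where $f$ ranges over the 1-Lipschitz functions. In the plane we use the metric $|x-x'|+|y-y'|$. Using the Euclidean metric instead changes $W_1$ by a factor of at most $\sqrt2$.
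\end{definition}

The maps $z\mapsto|z|$ and $(x,y)\mapsto y-x$ are 1-Lipschitz, so
\begin{equation}\label{eq:chain}
\big|\|\Delta\|_1-\|\Delta'\|_1\big|\le W_1(\Delta,\Delta'),\qquad W_1(\Delta_R,\Delta_S)\le W_1(R,S).
\end{equation}
It therefore suffices to prove the lower bound for the magnitude and the upper bound for the joint distribution.

\subsection{Information Theoretic Lower Bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $t\ge1$, $N\ge2$ and every real-valued estimator $\zeta$, there is a distribution $R^\star$ under which
\[
\Pr\Big(\big|\zeta-\|\Delta^\star\|_1\big|\ge cr\Big)\ge\frac14 .
\]
Consequently, the minimax expected error is at least $cr/4$ for estimating $\|\Delta^\star\|_1$, for estimating $\Delta^\star$ in $W_1$, and for estimating $R^\star$ in $W_1$.
\end{theorem}

\subsection{Estimators Derived from the Joint MLE}

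Let $\hR$ be any maximizer of the log-likelihood $\sum_{u,v}h_{uv}\log\pi_S(u,v)$ over distributions $S$ on $[0,1]^2$. The estimators of \cite{VKK19} are $\hD:=\Delta_{\hR}$ and $\|\hD\|_1$.

\begin{theorem}\label{thm:upper}
Fix $\epsilon\in(0,1/4)$ and $D>0$. There is a constant $C=C(\epsilon,D)$ with the following property. If $t\le DN^{1/4-\epsilon}$, then for every $R^\star$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\big|\|\Delta^\star\|_1-\|\hD\|_1\big|\ \le\ W_1(\Delta^\star,\hD)\ \le\ W_1(R^\star,\hR)\ \le\ Cr\sqrt{\log(e/\alpha)} .
\]
\end{theorem}

Integrating this tail bound shows that all three expected errors are $\mathcal{O}(r)$, which matches Theorem~\ref{thm:lower}.

\begin{remark}
Theorem~\ref{thm:lower} contains Theorem 2.1 and Corollary 2.1 of \cite{VKK19}, without their condition $t\le N^{2(e^4-1)}/36$. Theorem~\ref{thm:upper} contains their Theorem 2.2 and Proposition 2.1, because its hypothesis covers both $t=\mathcal{O}(\log N)$ and $t=\mathcal{O}(N^{1/8})$. Together they give Theorem 1.1 of that paper.
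\end{remark}

\section{Proof Sketches for Main Results}

This section explains the ideas, and the appendices give the complete proofs. Both bounds use one fixed random variable $Z$, with density
\[
\rho(z)\ \propto\ \Big(\frac{\sin(z/4)}{z/4}\Big)^4,\qquad z\in\mathbb{R}.
\]
This density is even and continuous, $\rho(0)>0$, and $A:=\E|Z|$ is finite. The right-hand side is the characteristic function of a sum of four independent uniform variables on $[-\frac14,\frac14]$. That sum lies in $[-1,1]$, so Fourier inversion gives
\begin{equation}\label{eq:band}
\psi(\xi):=\E\,e^{i\xi Z}=0\qquad\text{for }|\xi|\ge1 .
\end{equation}

\paragraph{Proof sketch for the lower bound:} For $\omega\ge2$, variables $Z_\pm$ with densities $(1\pm\cos\omega z)\rho(z)$ have the same characteristic function on $[-1,1]$. Hence $\sin(Z_+/n)$ and $\sin(Z_-/n)$ share their first $n$ moments. Their mean absolute values are asymptotic to $\E|Z_\pm|/n$, and the corner of $|z|$ lets us choose $\omega$ with $\E|Z_+|\ne\E|Z_-|$. Placing these two laws in a window of width about $\sqrt{L/t}$ around $1/2$ gives instances that are hard to distinguish and whose magnitudes differ by $\Omega(r)$.

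\paragraph{Proof sketch for the upper bound:} Write a bias as $\cos^2\theta$. After seeing the number of heads, draw an angle from the posterior for the uniform prior on angles. Equation~\eqref{eq:key} below says that this angle is distributed \emph{exactly} as $\pm\theta$ plus independent noise with density proportional to $\cos^{2t}$, modulo $\pi$. So we face a deconvolution problem on the circle, in which a frequency $m\le t/2$ is damped by a factor of at most $e^{2m^2/t}$. Smoothing a Lipschitz test function with $Z/(2k)$ removes the frequencies above $k$ at a cost $\mathcal{O}(1/k)$. The MLE recovers $\pi_{R^\star}$ up to a negative power of $N$, so we can afford $k\asymp\sqrt{tL}=1/r$.

\begin{thebibliography}{VKVK19}
\small
\bibitem[BX91]{BX91} H. Berens and Y. Xu. On Bernstein--Durrmeyer polynomials with Jacobi weights. In \emph{Approximation Theory and Functional Analysis}. Academic Press, 1991.
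\bibitem[CL11]{CL11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem[CT06]{CT06} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem[Der81]{Der81} M.-M. Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{Journal of Approximation Theory}, 31, 1981.
\bibitem[Fan91]{Fan91} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Fel71]{Fel71} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II, 2nd edition. Wiley, 1971.
\bibitem[Jac30]{Jac30} D. Jackson. \emph{The Theory of Approximation}. American Mathematical Society, 1930.
\bibitem[JHW18]{JHW18} J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64, 2018.
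\bibitem[KWB25]{KWB25} L. Kania, L. Wasserman and S. Balakrishnan. Testing random effects for binomial data. arXiv:2504.13977, 2025.
\bibitem[LK26]{LK26} J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
\bibitem[LNS99]{LNS99} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[MMRS24]{MMRS24} C. Musco, C. Musco, L. Rosenblatt and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385, 2024.
\bibitem[TKV17]{TKV17} K. Tian, W. Kong and G. Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
\bibitem[VKK19]{VKK19} R. K. Vinayak, W. Kong and S. M. Kakade. Optimal estimation of change in a population of parameters. arXiv:1911.12568, 2019.
\bibitem[VKVK19]{VKVK19} R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019. arXiv:1902.04553.
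\bibitem[ZA26]{ZA26} Z. Zhang and A. A. Amini. Two sample sizes in test-time LLM ensembling: buffered ERM and minimax theory. arXiv:2610.21363, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Lower Bounds}\label{app:lower}

\begin{proposition}(Matching moments)\label{prop:pair}
There is an absolute constant $c_0>0$ such that, for every integer $s\ge1$, there are random variables $U_+,U_-\in[-1,1]$ with
\[
\E U_+^j=\E U_-^j\quad(0\le j\le s),\qquad \big|\E|U_+|-\E|U_-|\big|\ge c_0/s .
\]
\end{proposition}

\begin{proof}
The function $|z|\rho(z)$ is even, continuous and integrable. If its Fourier transform $J(\omega)=\int|z|\rho(z)\cos(\omega z)\,dz$ had compact support, Fourier inversion would make the function differentiable. But it has a corner at $0$, because $\rho(0)>0$. So we may fix, once and for all, some $\omega\ge2$ with $J(\omega)\neq0$.

The nonnegative functions $(1\pm\cos\omega z)\rho(z)$ have Fourier transforms
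\[
\psi(\xi)\pm\tfrac12\big(\psi(\xi+\omega)+\psi(\xi-\omega)\big).
\]
By \eqref{eq:band}, both equal $\psi(\xi)$ for $|\xi|\le1$. Taking $\xi=0$ shows that the two functions are the densities of random variables $Z_\pm$. For integers $0\le j\le n$, the function $\sin^j(z/n)$ is a linear combination of exponentials $e^{i\xi z}$ with $|\xi|\le1$. Hence $\sin(Z_+/n)$ and $\sin(Z_-/n)$ have the same first $n$ moments.

Finally, $n|\sin(z/n)|$ is at most $|z|$ and tends to $|z|$ as $n\to\infty$. By dominated convergence,
\[
n\big(\E|\sin(Z_+/n)|-\E|\sin(Z_-/n)|\big)\longrightarrow\E|Z_+|-\E|Z_-|=2J(\omega).
\]
So there is an integer $n_0\ge1$ such that the left side has absolute value at least $|J(\omega)|$ for all $n\ge n_0$. Take $U_\pm=\sin\big(Z_\pm/(n_0s)\big)$ and $c_0=|J(\omega)|/n_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $s=\min\{t,\lceil6\log N\rceil\}\le8L$ and $a=\sqrt{s/(6t)}\le1$. With $U_\pm$ from Proposition~\ref{prop:pair}, let $R_\pm$ be the law of $(p,q)=\big(\frac12,\frac{1+aU_\pm}2\big)$. The magnitudes $\|\Delta_{R_\pm}\|_1=\frac a2\E|U_\pm|$ differ by
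\[
d\ \ge\ \frac{c_0a}{2s}\ =\ \frac{c_0}{2\sqrt{6ts}}\ \ge\ \frac{c_0r}{14}.
\]

Record the $t$ tosses with bias $q$ as $\sigma\in\{-1,1\}^t$, and let $P_\pm$ be the law of $\sigma$ under $R_\pm$. Then
\[
2^tP_\pm(\sigma)=\E\prod_{j=1}^t(1+aU_\pm\sigma_j)=\sum_{I\subseteq\{1,\dots,t\}}a^{|I|}\,\E\big[U_\pm^{|I|}\big]\prod_{j\in I}\sigma_j .
\]
The products $\prod_{j\in I}\sigma_j$ are orthonormal for the uniform distribution on $\{-1,1\}^t$. Write $\TV(P_+,P_-)=\frac12\|P_+-P_-\|_1$. Cauchy--Schwarz and $\binom tj\le(et/j)^j$ give
\begin{equation}\label{eq:tv}
\TV(P_+,P_-)^2\le\frac14\sum_{j=0}^t\binom tja^{2j}\big(\E U_+^j-\E U_-^j\big)^2
\le\sum_{s<j\le t}\Big(\frac{es}{6j}\Big)^j\le\sum_{s<j\le t}2^{-j}\le N^{-4}.
\end{equation}
In the last step, either $s=t$ and the sum is empty, or the sum is at most $2^{-s}\le N^{-6\log2}\le N^{-4}$.

The count $Y$ is a function of $\sigma$. The count $X$ is independent of $\sigma$ and has the same law under $R_+$ and $R_-$. So the laws of the $N$ observed pairs are within total variation $N\cdot N^{-2}\le\frac12$. The two events $\mathcal{E}_\pm=\big\{\big|\zeta-\|\Delta_{R_\pm}\|_1\big|<d/2\big\}$ are disjoint, and therefore
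\[
{\Pr}_{R_+}(\mathcal{E}_+)+{\Pr}_{R_-}(\mathcal{E}_-)\le{\Pr}_{R_+}(\mathcal{E}_+)+{\Pr}_{R_+}(\mathcal{E}_-)+\tfrac12\le\tfrac32 .
\]
Under one of $R_\pm$, the error is thus at least $d/2$ with probability at least $\frac14$. This proves the first claim with $c=c_0/28$. By \eqref{eq:chain}, an estimator of $\Delta^\star$ or of $R^\star$ yields an estimator of $\|\Delta^\star\|_1$ with no larger error, which gives the remaining claims.
\end{proof}

\section{Proofs of Upper Bounds}\label{app:upper}

\begin{lemma}(Cosines in the Bernstein basis)\label{lem:cos}
For each integer $0\le m\le t/2$ there are real numbers $b_m(0),\dots,b_m(t)$, each of absolute value at most $e^{2m^2/t}$, such that
\[
\cos2m\theta=\sum_{u=0}^tb_m(u)B_u(\cos^2\theta)\qquad\text{for all }\theta .
\]
\end{lemma}

\begin{proof}
By the binomial theorem,
\[
K(\phi):=\frac{(2\cos\phi)^{2t}}{\binom{2t}t}=\sum_{|j|\le t}\lambda_je^{2ij\phi},\qquad\text{where }\lambda_j:=\binom{2t}{t+j}\Big/\binom{2t}t .
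\]
Now raise $\cos(\phi\mp\theta)=\cos\phi\cos\theta\pm\sin\phi\sin\theta$ to the power $2t$ and add the two expansions. The odd terms cancel, leaving
\begin{equation}\label{eq:key}
\frac{K(\phi-\theta)+K(\phi+\theta)}2=\sum_{u=0}^tw_u(\phi)\,B_u(\cos^2\theta),
\end{equation}
where $w_u(\phi)$ is a positive constant times $\cos^{2u}\phi\,\sin^{2t-2u}\phi$. In particular $w_u\ge0$. Multiply by $\cos2m\phi$ and take the average $\langle\cdot\rangle$ over $\phi\in[0,\pi]$:
\[
\lambda_m\cos2m\theta=\sum_{u=0}^t\big\langle w_u(\phi)\cos2m\phi\big\rangle\,B_u(\cos^2\theta).
\]
For $m=0$ this says $\sum_u\langle w_u\rangle B_u=1=\sum_uB_u$. The $B_u$ are linearly independent, since they vanish to different orders at $0$. Hence $\langle w_u\rangle=1$ for every $u$. The numbers $b_m(u):=\langle w_u(\phi)\cos2m\phi\rangle/\lambda_m$ therefore satisfy
\[
|b_m(u)|\le\frac1{\lambda_m}=\prod_{j=1}^m\Big(1+\frac m{t-m+j}\Big)\le\Big(1+\frac{2m}t\Big)^m\le e^{2m^2/t}.\qedhere
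\]
\end{proof}

\begin{proposition}(From fingerprints to Wasserstein distance)\label{prop:stable}
For all distributions $R,S$ on $[0,1]^2$ and every real $k\in(0,t/2]$,
\[
W_1(R,S)\le\frac{2A}k+(2k+1)\,e^{4k^2/t}\,\|\pi_R-\pi_S\|_1 .
\]
\end{proposition}

\begin{proof}
Let $f$ be 1-Lipschitz on $[0,1]^2$. After subtracting $f(\frac12,\frac12)$ we may assume $|f|\le1$. With $Z'$ an independent copy of $Z$, set
\[
F(\theta,\theta'):=f(\cos^2\theta,\cos^2\theta'),\qquad G(\theta,\theta'):=\E\,F\Big(\theta+\frac Z{2k},\ \theta'+\frac{Z'}{2k}\Big).
\]
Both functions are continuous and bounded by $1$, and are even and $\pi$-periodic in each variable. Since $\cos^2$ is 1-Lipschitz, so is $F$, and hence $|F-G|\le A/k$.

The Fourier coefficient $\tau_{ml}$ of $G$ at $e^{2i(m\theta+l\theta')}$ equals that of $F$ times $\psi(m/k)\psi(l/k)$. By \eqref{eq:band}, it vanishes unless $|m|,|l|<k$. As $G$ is even in each variable,
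\[
G(\theta,\theta')=\sum_{|m|,|l|<k}\tau_{ml}\cos2m\theta\,\cos2l\theta' .
\]
Parseval's identity gives $\sum|\tau_{ml}|^2\le1$. There are at most $(2k+1)^2$ terms, so $\sum|\tau_{ml}|\le2k+1$.

Substituting Lemma~\ref{lem:cos} for each cosine gives $G(\theta,\theta')=\widehat f(\cos^2\theta,\cos^2\theta')$, where
\[
\widehat f(x,y):=\sum_{u,v=0}^t\kappa_{uv}B_u(x)B_v(y),\qquad\kappa_{uv}:=\sum_{|m|,|l|<k}\tau_{ml}\,b_{|m|}(u)\,b_{|l|}(v).
\]
Thus $|f-\widehat f|\le A/k$ on $[0,1]^2$ and $|\kappa_{uv}|\le(2k+1)e^{4k^2/t}$. The claim now follows from
\[
\int f\,d(R-S)=\int(f-\widehat f)\,d(R-S)+\sum_{u,v}\kappa_{uv}\big(\pi_R(u,v)-\pi_S(u,v)\big).\qedhere
\]
\end{proof}

The last lemma is the usual method of types. It uses Pinsker's inequality $\|P-Q\|_1^2\le2\,\KL(P,Q)$, where $\KL(P,Q)=\sum P\log(P/Q)$; see \cite[Chapter 11]{CT06} for both.

\begin{lemma}(Fingerprint error of the MLE)\label{lem:mle}
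Let $\gamma:=\big((t+1)^2\log(N+1)+\log(1/\alpha)\big)/N$. With probability at least $1-\alpha$, we have $\|\pi_{\hR}-\pi_{R^\star}\|_1\le\sqrt{8\gamma}$.
\end{lemma}

\begin{proof}
The fingerprint has at most $(N+1)^{(t+1)^2}$ possible values. For each such value $\nu$, the multinomial formula gives
\[
\Pr(h=\nu)=e^{-N\,\KL(\nu,\pi_{R^\star})}\cdot N!\prod_{u,v}\frac{\nu_{uv}^{N\nu_{uv}}}{(N\nu_{uv})!}\le e^{-N\,\KL(\nu,\pi_{R^\star})},
\]
because the second factor is itself a multinomial probability. By a union bound, $\KL(h,\pi_{R^\star})\le\gamma$ with probability at least $1-\alpha$. The MLE minimizes $S\mapsto\KL(h,\pi_S)$, so on this event $\KL(h,\pi_{\hR})\le\gamma$ too. By Pinsker's inequality, both $\pi_{R^\star}$ and $\pi_{\hR}$ are then within $\sqrt{2\gamma}$ of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first two inequalities are \eqref{eq:chain}. For the third, apply Proposition~\ref{prop:stable} with $k=\frac12\sqrt{\epsilon tL}$, which is at most $t/2$ because $L\le t$. Using $tL\ge\log2$, we have
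\[
\frac{2A}k=\frac{4Ar}{\sqrt\epsilon},\qquad e^{4k^2/t}=e^{\epsilon L}\le N^\epsilon,\qquad 2k+1\le2\sqrt{tL}\le2rt\log N .
\]
Also $\gamma=\mathcal{O}\big(t^2\log N\log(e/\alpha)/N\big)$, with an absolute constant. So on the event of Lemma~\ref{lem:mle},
\[
W_1(R^\star,\hR)\le r\left(\frac{4A}{\sqrt\epsilon}+\mathcal{O}\Big(t^2N^{\epsilon-1/2}(\log N)^{3/2}\Big)\sqrt{\log(e/\alpha)}\right).
\]
Since $t\le DN^{1/4-\epsilon}$, the expression inside $\mathcal{O}(\cdot)$ is at most $D^2N^{-\epsilon}(\log N)^{3/2}$. This is bounded by a constant depending only on $\epsilon$ and $D$.
\end{proof}

\end{document}
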